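# Estimation of three-dimensional Navier–Stokes flows with unknown forcing from finitely many particle tracks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a non-stationary velocity field from the noisy positions of a fixed number of tracer particles in $N$ frames. The field is a smooth solution of the three-dimensional periodic Navier–Stokes equations with known viscosity. Neither its initial state nor the driving force is known. The force acts on a known finite set of Fourier modes, including the lowest ones, and is the sum of a smooth function of time and an arbitrarily small $p$-times integrated Brownian motion. For almost every such force, finitely many tracers in general position determine the whole field. Their number depends only on the set of forced modes, and not on the viscosity. Given a priori bounds on the flow, we construct for each $\eta>0$ an estimate whose squared error at a fixed time is at most $N^{-(2p+3)/(2p+6)+\eta}$ in every Sobolev norm. The exponent is optimal. If only the lowest modes are forced, five tracers suffice, while four fail on short time intervals. If instead the force is analytic in time, no fixed number of tracers gives a polynomial rate, even when the force is known.

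*AMS classification:* Primary 62G08; secondary 35Q30, 62G20, 93B07.

*Key words and phrases:* Navier–Stokes equations, observability, particle tracking velocimetry, rate of convergence, unknown forcing.

# 1 Introduction

Particle tracking velocimetry measures a flow only along the paths of tracer particles. Kohler and Krzyżak (2010) treated the reconstruction of the remaining field as a non-stationary regression problem. They proved consistency of time-averaged smoothing splines when the number of particles per frame tends to infinity. If nothing but smoothness is assumed, this number has to grow; see [18] for minimax rates.

A real velocity field also obeys the Navier–Stokes equations, and methods which enforce them are expected to resolve scales below the particle spacing (cf. Zhou and Grauer (2025)). We ask how many particles are then needed, and how accurately they determine the flow. In a stirred tank there is a further difficulty: the force acting on the fluid is not measured.

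For a known force, Foias and Temam (1984) showed that velocities at sufficiently many points determine the long-time behaviour of a flow. Jones and Titi (1993) and Friz and Robinson (2001) bounded the number of points, and Azouani, Olson and Titi (2014) gave a reconstruction algorithm. All these bounds grow as the viscosity decreases. Kukavica and Robinson (2004) showed that a few points suffice on the attractors of certain one-dimensional equations. Farhat et al. (2023) and Bröcker et al. (2025) recover unknown forces, again from sufficiently many observed modes. On the statistical side, Cotter et al. (2009) proved well-posedness of Bayesian inversion from tracer data. Nickl and Titi (2024) proved consistency in two dimensions, for a known force and a growing number of measurement locations.

In this article the number of tracers stays fixed, and the force is an unknown function of time with values in a known finite-dimensional space of Fourier modes. We work with smooth solutions in a periodic box and assume that the force has a random component, which may be arbitrarily small. We show that it suffices to have enough tracers to interpolate the forced modes, plus one, at any viscosity. The whole field can then be estimated at essentially the rate at which one estimates the velocity of a tracer itself. We also prove that this rate cannot be improved, that in the basic case no tracer can be spared, and that the irregularity of the force is needed.

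The proof has three parts. All tracers but one are used to eliminate the force, in the manner of the zero dynamics of control theory (Isidori (1995)). The last tracer feels the rest of the flow through the pressure, and an algebraic property of the third derivatives of the Newtonian potential shows that nothing can hide from it. Finally, the random stirring turns this coupling into a measurable signal.

The last part is an infinite-dimensional, quantitative version of the observability rank condition of Hermann and Krener (1977). The generation of Fourier modes by brackets is due to E and Mattingly (2001), Romito (2004) and Agrachev and Sarychev (2005). Lemma 2 is the log-convexity argument of Bardos and Tartar (1973), which Nickl and Titi also use. The proof of Theorem 5 is a dimension count in the spirit of Mandache (2001).

# 2 Definition of the model and of the estimate

By a *field* we mean a real, $2\pi$-periodic, divergence-free vector field $u(y)=\sum_{k\in\mathbb Z^3\setminus\{0\}}\hat u(k)e^{ik\cdot y}$. Put

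$$\|u\|_m^2=\sum_k|k|^{2m}|\hat u(k)|^2,\qquad |u|_\sigma=\sum_k e^{\sigma|k|}|\hat u(k)|.$$

Let $P$ be the projection onto divergence-free fields and $B(u,v)=P(u\cdot\nabla v)$. For a known viscosity $\nu>0$ and a known rotation vector $\omega\in\mathbb R^3$, possibly zero, consider

$$\partial_tu=\mathcal Lu-B(u,u)+f,\qquad \mathcal Lu=\nu\Delta u-P(\omega\times u).\tag{1}$$

All forces are continuous functions of time with values in a known space $H$. This space consists of all fields whose Fourier coefficients vanish outside a given finite symmetric set. Let $J=\dim H$.

Solutions are mild solutions which are continuous in $|\cdot|_0$. A solution is *$R$-bounded* on a time interval if $|u(t)|_0\le R$ and $\|f(t)\|_0\le R$ there. Every smooth solution on a compact interval is $R$-bounded for some $R$. We make no claim about global existence.

A *flow* $(u,f,X)$ consists of a solution on $[-1,1]$, its force, and $r+1$ tracer paths $X=(X_0,\dots,X_r)$ in $\mathbb R^3$ satisfying $X_i'(t)=u(t,X_i(t))$ on $[0,1]$. We observe

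$$Y_{ij}=X_i(j/N)+\epsilon_{ij}\qquad(i=0,\dots,r,\ j=1,\dots,N).$$

The $\epsilon_{ij}$ are independent of each other and of the flow. They are centered Gaussian vectors whose covariance is a fixed positive multiple of the identity.

Fix an integer $p\ge0$ and $\gamma\in(0,1/2)$. Let $\mathcal U_R$ be the class of $R$-bounded flows with $|X_i(0)|\le R$ whose force has norm at most $R$ in the Hölder space $C^{p,\gamma}([-1,1];H)$.

The estimate is defined in two steps. First, let $\tilde X$ be the local polynomial estimate of $X$ of degree $p+2$, with triangular kernel and bandwidth $(\log N/N)^{1/(2p+2\gamma+5)}$. Second, fix a finite subset of $\mathcal U_R$ whose paths approximate those of every flow in $\mathcal U_R$ within $1/N$ in supremum norm. Let $(\hat u_N,\hat f_N,\hat X_N)$ be an element of this subset minimizing $\|\hat X_N-\tilde X\|_\infty$.

# 3 Main theoretical results

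Fix $t_0\in(0,1)$. We use the following conditions.

(A1) $H$ contains the twelve-dimensional space $E$ of fields with wave vectors $|k|=1$.

(A2) The true force is

$$f(t)=b(t)+\sum_{j=1}^JW_j^{[p]}(t)\,e_j.$$

Here $b\in C^{p+1}([-1,1];H)$ is deterministic and $e_1,\dots,e_J$ is any basis of $H$. The $W_j$ are independent Brownian motions started at time $-1$, and $W_j^{[p]}$ is the $p$-fold integral of $W_j$ from $-1$.

(A3) The tracers are in *general position* at time $t_0$, that is, $X(t_0)\in\mathcal G_R$. Here $\mathcal G_R$ is the set of $x=(x_0,\dots,x_r)$ whose points are at least $1/R$ apart on the torus and satisfy

$$\Big(\sum_{i=1}^r|g(x_i)|^2\Big)^{1/2}\ge\frac{\|g\|_0}{R}\qquad(g\in H).$$

**Remark 1.** The $e_j$ may be arbitrarily small and $b$ arbitrarily large. The estimate uses neither. The point $x_0$ does not occur in the last sum: it is the additional tracer.

Our first result compares the true flow with a solution driven by an arbitrary other force.

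**Theorem 1** *Assume (A1) and (A2), and let $I\subset[0,1]$ be an open interval containing $t_0$. Almost every realization $f$ has the following property. For all $R>0$, $m\in\mathbb N$ and $\theta\in(1/2,1)$ there is $n_0$ such that*

$$\|u(t_0)-v(t_0)\|_m\le e^{-n}+\exp(n^\theta)\max_{0\le i\le r}\ \sup_{t\in I}\big|u(t,X_i(t))-v(t,X_i(t))\big|$$

*holds for all integers $n\ge n_0$, all $R$-bounded solutions $u$ on $I$ with force $f$ and tracer paths $X$ satisfying (A3), and all $R$-bounded solutions $v$ on $I$ with any force in $H$.*

**Remark 2.** If $v$ has the same tracer paths as $u$, then $n\to\infty$ gives $u(t_0)=v(t_0)$. Applying this at all rational times near $t_0$ shows that the two solutions, and hence their forces, coincide near $t_0$. Theorem 1 also holds for fixed probes in place of tracers, with the same proof and $x_i'=0$ in (4).

**Theorem 2** *Assume (A1) and (A2). Let $\eta>0$, and let $\gamma$ be sufficiently close to $1/2$. For almost every $f$, all $R$ and $m$, and all sufficiently large $N$,*

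$$\mathbf E\|\hat u_N(t_0)-u(t_0)\|_m^2\le N^{-\frac{2p+3}{2p+6}+\eta},$$

*uniformly over the flows in $\mathcal U_R$ which are driven by $f$ and satisfy (A3). The expectation is over the measurement errors.*

The exponent cannot be improved by any fixed number of tracers, even if the initial state is known.

**Theorem 3** *Assume (A1) and (A2), and fix $u(-1)$ and $X(0)$. Let $\mathcal E_R$ be the event that the resulting flow exists, belongs to $\mathcal U_R$ and satisfies (A3). If $\mathbf P(\mathcal E_{R/2})>0$, there is $c>0$ such that for all large $N$ every estimate $\bar u_N$ satisfies*

$$\mathbf P\Big(\mathcal E_R\cap\Big\{\|\bar u_N-u(t_0)\|_0^2\ge cN^{-\frac{2p+3}{2p+6}}\Big\}\Big)\ge c.$$

With too few tracers, the force can conceal a change of the flow completely.

**Theorem 4** *Let $(u,f,X)$ be a flow and $I\subset[0,1]$ a compact interval. Assume that $g\mapsto(g(X_0(t)),\dots,g(X_r(t)))$ maps $H$ onto $\mathbb R^{3(r+1)}$ for all $t\in I$. Then there are solutions $v$ on $I$, arbitrarily close to $u$, which have the same tracer paths and satisfy $v(t)\ne u(t)$ for all $t\in I$. Their forces take values in $H$, and differ from $f$ by a function of class $C^{p+1}$ if $f$ is of class $C^p$.*

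The exponent in Theorem 2 approaches the parametric value one as the force becomes smoother. For analytic forces, however, there is no polynomial rate at all.

**Theorem 5** *Let $f$ be known and real analytic in a neighbourhood of $[-1,1]$, and assume that it drives some flow in $\mathcal U_{R/2}$. For every fixed $r$ there is $C$ such that, for large $N$,*

$$\inf_{\bar u_N}\ \sup\ \mathbf E\|\bar u_N-u(t_0)\|_0^2\ge\exp\big(-C(\log N)^{2/3}\big).$$

*The supremum is over the flows in $\mathcal U_R$ driven by $f$. It may be restricted to any fixed neighbourhood of the given flow.*

# 4 Application to large-scale stirring

We now count the tracers required by (A3). A nonzero field in $H$ vanishes only on a null set. Hence almost every additional point lowers the dimension of the kernel of $g\mapsto(g(x_1),\dots,g(x_r))$ on $H$, until this kernel is trivial. So $J+1$ *tracers are in general position, for some $R$, in almost every configuration.* Since the flow preserves volume, this is almost surely the case at time $t_0$ if they are seeded independently according to a density.

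For $H=E$ the count is exact. The three components of a field in $E$ vary independently. The $l$-th one ranges over the span of $\cos y_j$ and $\sin y_j$, $j\ne l$, which has dimension four. Evaluation at four points is therefore a bijection $E\to\mathbb R^{12}$ for almost every configuration. *Thus Theorems 1 and 2 apply to five tracers in almost every configuration, while Theorem 4 applies to four or fewer on an interval around $t_0$.* This holds for every $\nu>0$ and every $\omega$.

Simulations of turbulence are commonly driven by Ornstein–Uhlenbeck processes on a finite set of low modes (Eswaran and Pope (1988)). Given their initial values, their law on $[-1,1]$ is equivalent to a law as in (A2) with $p=0$. For such forces Theorem 2 gives the rate $N^{-1/2+\eta}$.

These results concern the information contained in the tracks. The sample size from which the bounds hold depends on the viscosity and on the realization of the force, and may be enormous. We do not claim that $\hat u_N$ can be computed efficiently, and we do not treat solid walls.

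# 5 Proofs

Constants $c,C$ may depend on the model, on $R$, $I$, $t_0$ and on fixed exponents, but not on $n$, $N$ or the particular solutions. We first collect five auxiliary lemmas. The first is standard (cf. Foias and Temam (1989)).

**Lemma 1** *(a) There is $\delta>0$ with the following property. If $\sigma\in[0,1]$, $|u(s)|_\sigma\le R$ and $\|f\|_0\le R$, then (1) has a unique solution on $[s,s+\delta]$, and $|u(t)|_{\sigma+t-s}\le2R+1$.*

*(b) Let $\bar u$ be $R$-bounded and solve (1) up to an additive error $g$, from time $s$ on. A solution $u$ with the same force satisfies*

$$|u(t)-\bar u(t)|_0\le C\Big(|u(s)-\bar u(s)|_0+\int_s^t|g|_0\Big)$$

*as long as $|u|_0\le2R$. In particular, $u$ exists as long as $\bar u$ does if the right-hand side is small.*

*(c) If $f$ is analytic near $[-1,1]$, then for $\delta$ depending also on $f$ the solution in (a) extends holomorphically to $\{s+\zeta:|\zeta|<\delta,\ |\arg\zeta|<\pi/4\}$, with $|u|_\sigma\le2R+1$.*

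**Proof.** We have $|u\otimes v|_\sigma\le|u|_\sigma|v|_\sigma$, and $|k|e^{t|k|-\nu t|k|^2}\le Ct^{-1/2}$ for $0<t\le2$. So the Duhamel map is a contraction for small $\delta$, which gives (a). Gronwall's lemma with kernel $t^{-1/2}$ gives (b). For (c), use the same contraction with fixed weight $\sigma$, integrating along rays. □

By (a), there are $\sigma>0$ and $R_1\ge R$ such that every $R$-bounded solution satisfies $|u(t)|_\sigma\le R_1$ at all times a fixed distance from the start of its interval. We fix this $\sigma$. Splitting the Fourier series at $|k|=4n/\sigma$ shows that fields with $|h|_\sigma\le C$ satisfy, for large $n$,

$$\|h\|_m\le C(n^m\|h\|_0+e^{-2n}),\qquad |h|_{2/n}\le C(n^{3/2}\|h\|_0+e^{-2n}).\tag{2}$$

**Lemma 2** *Let $\mathcal A\ge1$ be self-adjoint on a Hilbert space. Let $y$ be a smooth solution of $y'=-\nu\mathcal Ay+g$ with $|g|\le C_0|\mathcal A^{1/2}y|$, and put $Q=|\mathcal A^{1/2}y|^2/|y|^2$. If $0\le t-s\le2$ and $y(s)\ne0$, then*

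$$Q(t)\le CQ(s),\qquad e^{-C(t-s)Q(s)}\le\frac{|y(t)|}{|y(s)|}\le C,\qquad (t-s)Q(t)\le C\Big(1+\log^+\frac{|y(s)|}{|y(t)|}\Big).$$

*If $y(s)=0$, then $y(t)=0$.*

**Proof.** Since $y\perp(\mathcal A-Q)y$,

$$\frac{Q'}2=\frac{-\nu|(\mathcal A-Q)y|^2+\langle g,(\mathcal A-Q)y\rangle}{|y|^2}\le\frac{C_0^2}{4\nu}Q.$$

Moreover $|(\log|y|)'+\nu Q|\le C_0Q^{1/2}$, so that $-CQ\le(\log|y|)'\le-\nu Q/2+C$. Integration gives all the assertions. □

Next we eliminate the force. Let $P'$ be the orthogonal projection onto $H^\perp$; it commutes with $\mathcal L$. For $x\in\mathcal G_R$ let $\Lambda_x:\mathbb R^{3r}\to H$ be the Moore–Penrose left inverse of evaluation at $x_1,\dots,x_r$. It is real analytic in $x$. Put

$$T_xg=g-\Lambda_x(g(x_1),\dots,g(x_r)),\qquad \ell_x(g)=(T_xg)(x_0)=\sum_{i=0}^r\lambda_i(x)g(x_i).$$

The $\lambda_i(x)$ are $3\times3$ matrices, and $\lambda_0$ is the identity. Both $T_x$ and $\ell_x$ vanish on $H$.

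If $u$ and $v$ solve (1) with forces in $H$, then $w=u-v$ and $h=P'w$ satisfy

$$h'=\mathcal Lh-P'\big[B(u,w)+B(w,u)-B(w,w)\big].\tag{3}$$

If $w$ vanishes at $x_1,\dots,x_r$, then $w=T_xh$. This motivates the following *reduced system* for the state $z=(u,h,x,a)$, where $h\in H^\perp$ and $a=(a_0,\dots,a_p)\in H^{p+1}$:

$$\begin{aligned}&u'=\mathcal Lu-B(u,u)+a_0,\qquad h\text{ solves (3) with }w=T_xh,\qquad x_i'=u(x_i),\\ &da_l=a_{l+1}\,dt\quad(l<p),\qquad da_p=\sum_je_j\,dW_j.\end{aligned}\tag{4}$$

Its output is $F(z)=\ell_x(h)$. The proof of Lemma 1 applies to the equation for $h$ as well. It gives local existence in $|\cdot|_\sigma$, and Lipschitz dependence of bounded solutions, in $|\cdot|_0$, on the initial value, on $u$ and $x$, and on additive errors.

The pressure enters through the symmetric bilinear map

$$\Pi(e,w)=\nabla\Delta^{-1}\sum_{i,j}\partial_i\partial_j(e_iw_j),\qquad\text{for which}\quad B(e,w)=e\cdot\nabla w-\Pi(e,w).$$

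A *unit mode* with wave vector $k$ is a complex field $\mathbf b\,e^{ik\cdot y}$ with $|\mathbf b|=1$ and $\mathbf b\cdot k=0$. Linear maps are extended to complex fields by linearity.

**Lemma 3** *Fix $R$, $C_0$, $\eta>0$ and constants $\kappa_0,\kappa_1,\dots$. There is $\mu$ such that the following holds for all large $K$. Let $x\in\mathcal G_R$, and let $w$ be a field with $\|w\|_{m+1}\le\kappa_mK\|w\|_m$ for all $m\ge0$. Let $\Phi$ be a linear map from smooth fields to $\mathbb R^3$ such that*

*(i) $|\Phi(e)|\le C_0\|e\|_3\|w\|_3$ for all $e$;*

*(ii) $\Phi(e)=2\ell_x(\Pi(e,w))$ whenever $e$ vanishes near $x_0,\dots,x_r$.*

*Then $|\Phi(e)|\ge K^{-\mu}\|w\|_0$ for some unit mode $e$ with $|k|\le K^{1+\eta}$.*

**Proof.** Let $G$ be the periodic Green function of $\Delta$. It is real analytic off the lattice, and $G(y)+1/(4\pi|y|)$ is analytic near zero. For $e$ as in (ii), the $l$-th component of $\Phi(e)$ is

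$$\Phi_l(e)=2\int e\cdot M_lw\,dy,$$

where $M_l$ is the Hessian of $y\mapsto\sum_{i,j}(\lambda_i)_{lj}(\partial_jG)(x_i-y)$. Because $M_l$ is a Hessian, the terms without derivatives of $w$ cancel in $\operatorname{curl}(M_lw)$. With the trace-free matrix $Dw=(\partial_jw_i)_{ij}$ we get

$$\sum_{l=1}^3|\operatorname{curl}(M_lw)|^2=q_y(Dw(y)),\qquad q_y(A)=\frac12\sum_{l=1}^3\big|M_l(y)A-A^TM_l(y)\big|^2.$$

We regard $q_y$ as a quadratic form on the eight-dimensional space of trace-free matrices.

*In the first step* we show that $q_y$ is positive definite for $y$ close to $x_0$. Since $\lambda_0$ is the identity, the leading part of $M_l$ is a fixed multiple of the Hessian of $\partial_l|y-x_0|^{-1}$. By homogeneity and rotation invariance it suffices to treat this part at $y-x_0=(0,0,1)$. There the three matrices are

$$3\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix},\qquad3\begin{pmatrix}0&0&0\\0&0&1\\0&1&0\end{pmatrix},\qquad3\begin{pmatrix}1&0&0\\0&1&0\\0&0&-2\end{pmatrix}.$$

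Suppose that all three products $M_lA$ are symmetric. The first gives $A_{12}=A_{32}=0$ and $A_{11}=A_{33}$. The second gives $A_{21}=A_{31}=0$ and $A_{22}=A_{33}$. The third then gives $A_{13}=A_{23}=0$. So $A$ is a multiple of the identity, and being trace-free it is zero.

*In the second step* we show that, uniformly in $x\in\mathcal G_R$,

$$\operatorname{vol}\{y:\det q_y<\varepsilon\}\le C\varepsilon^{c}\qquad(0<\varepsilon<1).\tag{5}$$

The determinant is analytic in $(x,y)$ for $y\ne x_i$. The punctured torus is connected, so by the first step the determinant vanishes on no open set of $y$. In polar coordinates $y=x_i+\varrho\vartheta$, the function $\varrho^{64}\det q_y$ is analytic in $(x,\varrho,\vartheta)$, also at $\varrho=0$.

By the Weierstrass preparation theorem, with $x$ as a parameter, each of these functions is locally a non-vanishing factor times a monic polynomial in one suitable coordinate. A monic polynomial of degree $d$ has modulus less than $\varepsilon$ on a set of length at most $2d\varepsilon^{1/d}$. Fubini's theorem and compactness of $\mathcal G_R$ modulo $2\pi$ yield (5).

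*In the third step* we construct test fields. Let $\mathcal B$ be the union of the balls of radius $2c_1/K$ around the $x_i$. Outside $\mathcal B$ the eigenvalues of $q_y$ are at most $CK^8$. By (5) there are therefore $\mu_1$ and a set $\mathcal N\supset\mathcal B$, of volume at most $Cc_1^3K^{-3}$, outside of which $q_y(A)\ge K^{-\mu_1}|A|^2$. By the inequalities of Hölder and Sobolev,

$$\int_{\mathcal N}|Dw|^2\le C\operatorname{vol}(\mathcal N)^{2/3}\|w\|_2^2\le Cc_1^2\kappa_1^2\|w\|_1^2\le\frac12\int|Dw|^2,$$

once $c_1$ is fixed sufficiently small.

Choose a smooth $\chi$ with values in $[0,1]$ which vanishes within distance $c_1/K$ of the $x_i$, equals one outside $\mathcal B$, and satisfies $|\nabla^m\chi|\le C_mK^m$. The fields $\varphi_l=\operatorname{curl}(\chi\operatorname{curl}(M_lw))$ vanish near the $x_i$, and

$$\sum_l\Phi_l(\varphi_l)=2\int\chi\,q_y(Dw)\,dy\ge cK^{-\mu_1}\|w\|_0^2,\qquad\|\varphi_l\|_m\le C_mK^{m+6}\|w\|_0.$$

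By (i), the frequencies $|k|>K^{1+\eta}$ of the $\varphi_l$ contribute at most $C_mK^{12-\eta(m-3)}\|w\|_0^2$ to the sum. This is negligible for large fixed $m$. We may assume $\eta\le1$. Then at most $CK^6$ Fourier coefficients remain, each of size at most $CK^6\|w\|_0$. The assertion follows with $\mu=\mu_1+13$. □

Let $V(z)$ be the drift of (4). For $j=1,\dots,J$ let $D_j$ be the derivative with respect to $a_p$ in direction $e_j$. Put

$$D_0=\partial_V+\frac12\sum_{j=1}^JD_j^2.$$

For a word $\alpha=\alpha_1\cdots\alpha_l$ of length $|\alpha|=l$ in the letters $0,\dots,J$, let $D_\alpha=D_{\alpha_1}\cdots D_{\alpha_l}$ and $F_\alpha=D_\alpha F$.

Fix $\theta'\in(1/2,1)$ and put $L=\lceil n^{\theta'}\rceil$. Given constants $R',\kappa_1,\kappa_2,\dots$, we call a state *$n$-regular* if

$$|u|_\sigma,\,|h|_\sigma,\,|a|\le R',\qquad x\in\mathcal G_{R'},\qquad\|h\|_1\ge e^{-2n},\qquad\|h\|_{m+1}\le\kappa_m\sqrt n\,\|h\|_m\quad(m\ge1).$$

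**Lemma 4** *For large $n$ every $n$-regular state satisfies*

$$\max_{|\alpha|=6L}|F_\alpha(z)|\le n^{36L}\|h\|_1,\qquad\max_{|\alpha|\le L}|F_\alpha(z)|\ge n^{-L/2}\|h\|_1.$$

**Proof.** *In the first step* we prove the upper bound. For $\varrho\in[0,1]$ let $\Omega_\varrho$ be the set of complex states with

$$|u|_{(1+\varrho)/n},\ |h|_{(1+\varrho)/n},\ |a|<R'+2-\varrho,\qquad\operatorname{dist}(x,\mathcal G_{R'})<\frac{2-\varrho}{2n}.$$

For large $n$, the maps $\Lambda_x$ and $F$ are holomorphic and bounded on $\Omega_0$. On $\Omega_{\varrho+1/n}$ the first two components of $V$ are bounded by $Cn^4$ in $|\cdot|_{(1+\varrho)/n}$, because $|k|^2e^{-|k|/n^2}\le n^4$. The other components are bounded by $C$. Hence $z+\zeta V(z)\in\Omega_\varrho$ for $z\in\Omega_{\varrho+1/n}$ and $|\zeta|\le cn^{-5}$.

By Cauchy's estimates, each $D_j$, $0\le j\le J$, maps holomorphic functions bounded by one on $\Omega_\varrho$ to holomorphic functions bounded by $Cn^5$ on $\Omega_{\varrho+1/n}$. So for $|\alpha|\le n$ the function $F_\alpha$ is holomorphic on $\Omega_1$ and bounded by $C(Cn^5)^{|\alpha|}$. It vanishes for $h=0$, since $F$ and the $h$-component of $V$ do. The Schwarz lemma and (2) give

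$$|F_\alpha(z)|\le C(Cn^5)^{|\alpha|}|h|_{2/n}\le C(Cn^5)^{|\alpha|}n^{3/2}\|h\|_1,$$

which implies the upper bound.

*In the second step* we consider the derivative $\partial_e$ with respect to $u$ in the direction of a unit mode $e$ with wave vector $k$. We claim that, with constant coefficients $c_\alpha$,

$$\partial_e=\sum_{|\alpha|\le C|k|}c_\alpha D_\alpha,\qquad\sum_\alpha|c_\alpha|\le(2|k|)^{C|k|}.\tag{6}$$

Commuting $D_j$ with $D_0$ a total of $p+1$ times gives $\partial_{e_j}$. By (A1) this settles $|k|=1$.

In (4), the only term which is nonlinear in $u$ is $B(u,u)$. Therefore

$$[\partial_{e'},[\partial_e,D_0]]=-\partial_{B(e,e')+B(e',e)}.\tag{7}$$

For $e=\mathbf be^{ik\cdot y}$ and $e'=\mathbf ce^{il\cdot y}$, the field $B(e,e')+B(e',e)$ has wave vector $k+l$. Its coefficient is $i$ times the projection of $(\mathbf b\cdot l)\mathbf c+(\mathbf c\cdot k)\mathbf b$ onto $(k+l)^\perp$.

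Suppose that $\xi=k\times l\ne0$. The choice $(\mathbf b,\mathbf c)=(\xi\times k,\xi)$ produces $|\xi|^2\xi$. The choice $(\xi\times k,\xi\times l)$ produces $|\xi|^2\xi\times(l-k)$. This vector is orthogonal to $\xi$, and its inner product with $\xi\times(k+l)$ is $|\xi|^4(|l|^2-|k|^2)$. If $|l|=1<|k|$, we thus obtain every unit mode at $k+l$ from those at $k$ and $l$, with coefficients at most $C|k|^C$.

To start, $k=(1,0,0)$ and $l=(0,1,0)$ produce the coefficient $\mathbf b=(0,0,1)$ at wave vector $(1,1,0)$. Combine this with $l=(0,0,1)$ and $\mathbf c=(1,0,0)$ or $(0,1,0)$. We get the projections of $(1,0,1)$ and $(0,1,1)$, which span $(1,1,1)^\perp$. Adding $l=(0,0,-1)$ then gives all modes at $(1,1,0)$, and the symmetric wave vectors are treated in the same way.

Every other $k$ off the coordinate axes is reached by at most $C|k|$ unit steps through wave vectors off the axes. Wave vectors on the axes need one more step. By (7), each step adds a constant to the length of the words and multiplies $\sum|c_\alpha|$ by at most $C|k|^C$. This proves (6).

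*In the third step* we prove the lower bound. Let $w=T_xh$. Since $\ell_xP'=\ell_x$,

$$\Phi(e):=\partial_eD_0F(z)=\ell_x\big(2\Pi(e,w)-e\cdot\nabla w-w\cdot\nabla e\big)+\sum_i(\partial_{x_i}F)\,e(x_i).$$

Now $w$ is the orthogonal sum of $h$ and an element of $H$, so $\|h\|_m\le\|w\|_m$. Hence $\Phi$ satisfies (i) and (ii) of Lemma 3.

The inequality $\|h\|_1^2\le\|h\|_0\|h\|_2$ gives $\|h\|_1\le\kappa_1\sqrt n\|h\|_0$. As the frequencies in $H$ are bounded, $w$ satisfies the hypothesis of Lemma 3 with $K=\sqrt n$. Choose $\eta$ with $(1+\eta)/2<\theta'$. We obtain a unit mode $e$ with $|k|\le n^{(1+\eta)/2}$ and $|\Phi(e)|\ge n^{-C}\|h\|_1$. By (6), $\Phi(e)=\sum c_\alpha F_{\alpha0}(z)$, where the words have length $o(L)$ and $\sum|c_\alpha|\le n^{o(L)}$. The lower bound follows. □

Let $\mathcal S_n$ be the set of $(u,h,x)$ for which $(u,h,x,0)$ is $n$-regular and $\|h\|_1\ge e^{-n}$. Let $a$ be the process in (4), started at time $-1$ from a deterministic value. Let $\rho$ be the first time at which $|a|\ge R'$.

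**Lemma 5** *Let $Z_t$ solve (4), where $(u,h,x)$ starts at time $t_0$ from a deterministic point of $\mathcal S_n$. Put $d=\|h(t_0)\|_1$. For large $n$,*

$$\mathbf P\Big\{\rho>t_0+1/n,\ \sup_{t_0\le t\le t_0+1/n}|F(Z_t)|<n^{-138L}d\Big\}\le2^{-n^{61}}.$$

**Proof.** For large $n$ the solution exists up to time $\min(\rho,t_0+1/n)$ and is adapted. Moreover $u$ and $h$ stay bounded in $|\cdot|_\sigma$, and $x$ stays in $\mathcal G_{2R'}$. For $m\ge1$ we have $\|T_xh\|_{m+1}\le C_m\|h\|_{m+1}$. So Lemma 2 applies to $h$ in the norm $\|\cdot\|_m$, with $\mathcal A=-\Delta$. It shows that $cd\le\|h(t)\|_1\le Cd$ and that $Z_t$ remains $n$-regular, with larger constants. By Lemma 4,

$$\max_{|\alpha|=6L}|F_\alpha(Z_t)|\le n^{37L}d,\qquad\max_{|\alpha|\le L}|F_\alpha(Z_t)|\ge n^{-L}d.\tag{8}$$

Divide $[t_0,t_0+1/n]$ into $n^{61}$ windows of length $\tau=n^{-62}$. Fix a window $[s,s+\tau]$, and condition on the past up to time $s$, on the event $\rho>s$. It suffices to show that, with conditional probability at least $1/2$, either $\rho\le s+\tau$ or $|F(Z_t)|\ge n^{-138L}d$ somewhere in the window.

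Pass to a component of $F$, at the cost of a factor at most two, and choose a word $\alpha^*$ with $|\alpha^*|\le L$ and $|F_{\alpha^*}(Z_s)|\ge n^{-L}d/2$.

Put $W_0(t)=t$. The components $u$, $h$, $x$ are continuously differentiable, so Itô's formula gives $dF_\alpha(Z_t)=\sum_{j=0}^JF_{j\alpha}(Z_t)\,dW_j$. Iterating, we obtain on $\{\rho>s+\tau\}$

$$F(Z_{s+t})=\Psi(t)+\mathcal R(t),\qquad\Psi(t)=\sum_{|\alpha|<6L}F_\alpha(Z_s)I_\alpha(t)\qquad(0\le t\le\tau).$$

Here $I_\alpha(t)$ is the iterated integral of one with respect to $dW_{\alpha_1}\cdots dW_{\alpha_{|\alpha|}}$ over $[s,s+t]$, with $\alpha_1$ innermost. The remainder $\mathcal R$ is the sum of the corresponding integrals of $F_\alpha(Z)$ over all $|\alpha|=6L$. We set these integrands to zero from time $\rho$ on.

Each integration gains at least a factor $\tau^{1/2}$ in $L^2$. By (8),

$$\big(\mathbf E\,\mathcal R(t)^2\big)^{1/2}\le(J+1)^{6L}n^{37L}\tau^{3L}d\le n^{-140L}d.$$

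Hence $\|\mathcal R\|_{L^2(0,\tau)}\le2n^{-140L}d$ with probability at least $3/4$.

Next we bound $\Psi$ from below. Let $j_1,\dots,j_l$ be the nonzero letters of $\alpha^*$, in order. For $\alpha=0^{i_0}j_10^{i_1}\cdots j_l0^{i_l}$, and with time measured from $s$,

$$I_\alpha(t)=\int_{0<t_1<\dots<t_l<t}\ \prod_{j=0}^l\frac{g_j^{\,i_j}}{i_j!}\ dW_{j_1}(t_1)\cdots dW_{j_l}(t_l),$$

where $g_0=t_1,\ g_1=t_2-t_1,\dots,\ g_l=t-t_l$. For $l=0$ this is read as $g_0^{i_0}/i_0!$ with $g_0=t$. Integrals with different sequences of nonzero letters are orthogonal. Therefore

$$\mathbf E\|\Psi\|_{L^2(0,\tau)}^2\ge\int_{[0,\tau_1]^{l+1}}\pi(g)^2\,dg,\qquad\tau_1=\frac{\tau}{L+1}.$$

Here $\pi$ is the polynomial of degree less than $6L$ whose derivative of order $(i_0,\dots,i_l)$ at zero is $F_\alpha(Z_s)$.

A univariate polynomial of degree less than $6L$ satisfies, by the Legendre expansion and Markov's inequality for polynomials,

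$$|\pi^{(i)}(0)|\le\Big(\frac{72L^2}{\tau_1}\Big)^i\frac{6L}{\sqrt{\tau_1}}\,\|\pi\|_{L^2(0,\tau_1)}.$$

Apply this in each variable, and note that $72L^2/\tau_1\le n^{65}$. We get

$$|F_{\alpha^*}(Z_s)|\le n^{65(L+1)}\|\pi\|_{L^2},\qquad\text{so}\qquad\mathbf E\|\Psi\|^2_{L^2(0,\tau)}\ge(n^{-131L}d)^2.$$

We now use Theorem 8 of Carbery and Wright (2001). A polynomial $\Xi\ge0$ of degree at most $D$ in Gaussian variables, not identically zero, satisfies

$$\mathbf P\{\Xi\le\varepsilon\,\mathbf E\Xi\}\le C_*D\varepsilon^{1/D}$$

with an absolute constant $C_*$. As this does not depend on the dimension, it extends by approximation to Wiener chaos of order at most $D$. Take $\Xi=\|\Psi\|^2_{L^2(0,\tau)}$, $D=12L$ and $\varepsilon=n^{-12L}$. Since $L=o(n)$, we obtain $\|\Psi\|_{L^2(0,\tau)}\ge n^{-137L}d$ with probability at least $3/4$.

Thus $\|\Psi+\mathcal R\|_{L^2(0,\tau)}\ge n^{-138L}d$ with probability at least $1/2$. As $\tau\le1$, this is what we needed. □

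**Proof of Theorem 1.** By the Cameron–Martin theorem, replacing $b$ by its Taylor polynomial of degree $p$ at $-1$ does not change the null sets of $f$. Then $a=(f,f',\dots,f^{(p)})$ is the process in (4). It suffices to treat integer $R$, rational $\theta$, $m\ge2$, and realizations with $\sup|a|<R$. Fix $\theta'\in(1/2,\theta)$.

Let $u,v,X$ be as in the theorem. Put $w=u-v$, $h=P'w$ and

$$\varepsilon=\max_i\sup_{t\in I}|w(t,X_i(t))|.$$

There is a neighbourhood $[t_0-\delta_0,t_0+\delta_0]\subset I$, independent of the solutions, on which $X(t)\in\mathcal G_{2R}$ and $|u|_\sigma,|v|_\sigma\le R_1$. There

$$w-T_Xh=\Lambda_X\big(w(X_1),\dots,w(X_r)\big)$$

is an element of $H$ of size at most $C\varepsilon$. Hence $(u,h,X,a)$ solves (4) up to an error of order $\varepsilon$ in the equation for $h$, and its output is at most $C\varepsilon$.

*In the first step* we show that $\|h(t_0)\|_1\ge\max(\varepsilon,e^{-n})$ implies $(u,h,X)(t_0)\in\mathcal S_n$, with $R'=2R_1$ and constants $\kappa_m$ independent of the solutions and of $n$. By (3), $h'=\nu\Delta h+g$ with

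$$\|g\|_m\le C_m(\|h\|_{m+1}+\varepsilon)\qquad(m\ge1).$$

So Lemma 2 applies to the pair $y(t)=(h(t),\varepsilon e^{\nu(t_0-t)})$, with norm $(\|h\|_m^2+|\cdot|^2)^{1/2}$ and $\mathcal A=(-\Delta)\oplus1$. Since $|y(t_0-\delta_0)|\le C_m$ and $|y(t_0)|\ge e^{-n}$, it gives $Q(t_0)\le C_mn$. Therefore, at time $t_0$,

$$\|h\|_{m+1}^2\le C_mn\big(\|h\|_m^2+\varepsilon^2\big)\le2C_mn\|h\|_m^2.$$

*In the second step* we make Lemma 5 uniform. Measure $u$ and $h$ in $|\cdot|_{\sigma/2}$, and $x$ modulo $2\pi$. To accuracy $e^{-2n}$ only the $O(n^3)$ modes with $|k|\le Cn$ matter. So $\mathcal S_n$ contains a deterministic $e^{-2n}$-net with at most $\exp(Cn^4)$ points. By the Borel–Cantelli lemma, almost surely for all large $n$, the event in Lemma 5 occurs for none of them. This fixes the exceptional set of forces.

*In the third step* we conclude. Suppose that $\|h(t_0)\|_1\ge\max(\varepsilon,e^{-n})$. Start (4) from a net point within $e^{-2n}$ of $(u,h,X)(t_0)$. Its value of $d$ is at least $\|h(t_0)\|_1/2$. By Lipschitz dependence, its output on $[t_0,t_0+1/n]$ is at most $C(\varepsilon+e^{-2n})$. The second step yields

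$$\tfrac12n^{-138L}\|h(t_0)\|_1\le C(\varepsilon+e^{-2n}).$$

Since $n^{138L}=e^{o(n)}$ and $\|h(t_0)\|_1\ge e^{-n}$, the term $e^{-2n}$ can be absorbed. So in every case

$$\|h(t_0)\|_1\le e^{-n}+Cn^{138L}\varepsilon.$$

By (2),

$$\|w(t_0)\|_m\le C(\|h(t_0)\|_m+\varepsilon)\le Cn^m\big(e^{-n}+n^{138L}\varepsilon\big).$$

Replacing $n$ by $2n$ and using $\theta'<\theta$ completes the proof. □

**Proof of Theorem 2.** Put $\beta=p+2+\gamma$. On $[0,1]$ the fields in $\mathcal U_R$ are bounded in $|\cdot|_\sigma$. Differentiating (1) repeatedly shows that they are bounded in $C^{p+1,\gamma}$ in time, with values in every Sobolev space. So the paths are bounded in $C^{p+2,\gamma}[0,1]$. In particular, the finite subset in Section 2 exists.

By Theorem 1.8 in Tsybakov (2009), uniformly over $\mathcal U_R$,

$$\mathbf E\|\tilde X-X\|_\infty^2\le C(\log N/N)^{2\beta/(2\beta+1)}.$$

By construction $\|\hat X_N-X\|_\infty\le2\|\tilde X-X\|_\infty+1/N$. The field $\hat u_N$ is Lipschitz in space, so interpolation between $C^0$ and $C^{p+2,\gamma}$ gives

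$$\max_i\sup_t|(u-\hat u_N)(t,X_i(t))|\le\|X'-\hat X_N'\|_\infty+C\|X-\hat X_N\|_\infty\le C\|X-\hat X_N\|_\infty^{1-1/\beta}.$$

Theorem 1 with $n=\lceil\log N\rceil$ and Jensen's inequality yield

$$\mathbf E\|\hat u_N(t_0)-u(t_0)\|_m^2\le2N^{-2}+Ce^{2n^\theta}(\log N/N)^{2(\beta-1)/(2\beta+1)}.$$

Here $e^{2n^\theta}=N^{o(1)}$, and the exponent tends to $(2p+3)/(2p+6)$ as $\gamma\to1/2$. □

**Proof of Theorem 3.** Put $\beta=p+5/2$, $\lambda=N^{-1/(2\beta+1)}$ and $e=e_1$. Choose $\varphi\in C_c^\infty(-1,1)$ with $\varphi'(0)=1$. Let

$$g(t)=\lambda^\beta\varphi((t-t_0)/\lambda),\qquad f^*=f+g''e.$$

This shifts $W_1$ by $g^{(p+2)}$. The squared Cameron–Martin norm of the shift, $\int|g^{(p+3)}|^2$, does not depend on $N$. The norm of $g''$ in $C^{p,\gamma}$ tends to zero.

Fix a realization in $\mathcal E_{R/2}$, and put $\xi=\mathcal Le-B(u,e)-B(e,u)$. The field $u+g'e+g\xi$ solves (1) with force $f^*$ up to an error $O(|g|+|g'|^2)=O(\lambda^\beta)$, supported in a time interval of length $2\lambda$. By Lemma 1(b), the exact solution with force $f^*$ is

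$$u^*=u+g'e+g\xi+O(\lambda^{\beta+1}).$$

Similarly, $X_i+g\,e(X_i)$ solves the tracer equation of $u^*$ up to $O(|g|+\lambda^{\beta+1})$. Hence the new paths satisfy $|X_i^*-X_i|\le C(|g|+\lambda^{\beta+1})$.

For large $N$ the new flow therefore lies in $\mathcal E_R$, and $\|u^*(t_0)-u(t_0)\|_0\ge2c_0\lambda^{\beta-1}$. The Kullback–Leibler divergence between the two laws of the data is at most

$$C\big(N\lambda^{2\beta+1}+N\lambda^{2\beta+2}\big)\le C.$$

Let $\pi(f)$ be the indicator of $\mathcal E_R$ times the conditional probability, given $f$, that $\|\bar u_N-u(t_0)\|_0\ge c_0\lambda^{\beta-1}$. The two-point bound (Tsybakov (2009), Lemma 2.6) gives $\pi(f)+\pi(f^*)\ge c$ on $\mathcal E_{R/2}$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mathbf E\pi(f^*)\le C(\mathbf E\pi(f))^{1/2}$. Thus $\mathbf E\pi(f)$ is bounded away from zero. Finally, $\lambda^{2\beta-2}=N^{-(2p+3)/(2p+6)}$. □

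**Proof of Theorem 4.** Define $T_x$ as before, but using all $r+1$ points and the Moore–Penrose right inverse of the evaluation map. Then $T_xg$ vanishes at all these points, and $P'T_xg=P'g$.

Solve (3) with $w=T_Xh$, starting at the left endpoint of $I$ from a small nonzero trigonometric polynomial in $H^\perp$. Since $h=0$ is a solution, this solution exists and remains small in $|\cdot|_\sigma$ on $I$. By Lemma 2 it never vanishes.

The field $v=u-w$ agrees with $u$ along the paths, so it has the same paths. It solves (1) with force

$$f-\big[w'-\mathcal Lw+B(u,w)+B(w,u)-B(w,w)\big].$$

By (3) the bracket lies in $H$. If $f$ is of class $C^p$, then $u$ is of class $C^{p+1}$ in time, and $X$, $h$ and $w$ are of class $C^{p+2}$. So the bracket is of class $C^{p+1}$. □

**Proof of Theorem 5.** Let $(u,f,X)$ be the given flow. For fields $g$ with frequencies $|k|\le K$ and $\|g\|_0=c_0K^{-3/2}$, let $u^g$ be the solution with $u^g(-1)=u(-1)+g$. Let $X^g$ be its paths with $X^g(0)=X(0)$. We have $|g|_0\le Cc_0$. So for small $c_0$, by Lemma 1(b), these flows belong to $\mathcal U_R$, are uniformly close to the given one, and depend continuously on $g$.

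By Lemma 1(c) and the existence theorem for holomorphic differential equations, the paths extend holomorphically and boundedly to a fixed complex neighbourhood of $[0,1]$. Their Chebyshev coefficients therefore decay at a uniform geometric rate. Choose $L_N=\lceil C_1\log N\rceil$, with $C_1$ so large that two paths with the same first $L_N$ coefficients differ by at most $1/N$.

The fields $g$ form a sphere of dimension at least $cK^3$. This exceeds $3(r+1)L_N$ for $K=C(\log N)^{1/3}$. By the Borsuk–Ulam theorem there is $g$ such that all coordinates of $X^g$ and $X^{-g}$ have the same first $L_N$ coefficients. The Kullback–Leibler divergence between the corresponding laws of the data is at most $C/N$.

On the other hand, $w=u^g-u^{-g}$ satisfies $\|w'-\nu\Delta w\|_{-1}\le C\|w\|_0$, because both fields are bounded. Lemma 2 in the norm $\|\cdot\|_{-1}$, with $Q(-1)\le K^2$, gives

$$\|w(t_0)\|_0\ge\|w(t_0)\|_{-1}\ge2c_0K^{-5/2}e^{-CK^2}\ge\exp\big(-C(\log N)^{2/3}\big).$$

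The two-point bound completes the proof. □
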